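# Opportunistic Parity Forwarding and the Many-Relay Capacity of Gaussian Parallel-Relay Networks with Feedback to the Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proposes a decode-and-forward strategy in which the messages decoded by a relay are selected by its own noise. The source uses short codes at rates above the capacities of the relay channels. A relay forwards parities only for those codewords that it happens to receive unusually well. The strategy is applied to single-antenna Gaussian parallel-relay networks with independent noises and no fading. The relays have digital links of fixed total rate and receive feedback computed from their own messages. For identical relays and any positive feedback rate, the limit of the capacity as the number of relays grows is found exactly, for every signal-to-noise ratio and total link rate, with or without a direct link. For finitely many classes of relays, the limit is found when the feedback rate vanishes sufficiently slowly. For identical relays, the limit lies strictly between the classical decode-and-forward rate and the cut-set bound whenever these two differ. With one relay and no feedback, the same idea shows that the capacity of the symmetric Gaussian primitive relay channel has slope one at zero link rate.

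## I. Introduction

A parallel-relay network has a source, a destination, and a number of relays that listen to the source and report over separate links [5], [6]. This paper considers the single-antenna Gaussian version. The source sends $X$ with power $P$. There are $J$ classes of relays, with $K$ relays in each class. A relay of class $j$ observes $X$ in Gaussian noise of variance $N_j>0$. It has a noiseless link of rate $B_j/K$ to a hub, where $B_j>0$. The hub passes everything to the destination, and it can broadcast to the relays at rate $\rho$. The destination also observes $X$ in Gaussian noise of variance $N_0\in(0,\infty]$, where $N_0=\infty$ means that there is no direct link. All noises are independent, and the source has no feedback. The capacity is denoted by $\mathcal C_K(\rho)$. Rates are in nats, and $\mathsf C(x)=\frac12\log(1+x)$.

The decode-and-forward (DF) strategy of Cover and El Gamal [2] has been extended to multirelay networks in several ways. In the multihop protocol [3], every relay decodes the source message. In the parity forwarding protocol of Razaghi and Yu [1], each relay decodes only a selection of messages, its *decoding set*, and forwards bin indices for them. They name parallel relaying and better broadcast codes as directions for further work. Distributed DF [4] provides both. In all of these schemes, what a relay decodes does not depend on the noise. In a parallel-relay network, this confines the rate to the capacity of the best single receiver. Compress-and-forward (CF) can exceed that rate [6], but spends part of each link on describing noise.

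The capacity of Gaussian parallel-relay networks is known to within gaps that grow with the number of relays [8], [9]. Upper bounds sharper than the cut-set bound have been found for one and two relays [10]–[14], but they are not matched by known achievable rates. Kang and Ulukus [7] found a capacity below the cut-set bound for two relays when one relay observes the source without noise. Gastpar and Vetterli [16] obtained asymptotic capacity results for large networks with a coherent analog second hop, in which the cut-set bound is approached. For general Gaussian networks, the capacity has recently been shown to be uncomputable [15].

This paper lets the decoding sets depend on the noise, and shows that the resulting protocol is optimal when there are many relays and a little feedback. For $\lambda\in(0,1]^J$, define

$$
\Gamma(\lambda)=\mathsf C\Big(\frac P{N_0}\Big)+\frac12\int_0^P\max_j\,(1-\lambda_j)\Big[\frac1{\lambda_jN_j+s}-\frac1{N_0+s}\Big]^+ds, \tag{1}
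$$

$$
F=\inf_{\lambda\in(0,1]^J}\Big\{\sum_j\lambda_jB_j+\Gamma(\lambda)\Big\}. \tag{2}
$$

The main result is that the capacity tends to $F$ as $K\to\infty$ in each of two cases:

- $J=1$, with any fixed feedback rate $\rho\in(0,\infty]$;
- any $J$, with a feedback rate that tends to zero but is at least $(\log K)^{-1/2}$.

For example, with identical relays of signal-to-noise ratio $S$, total link rate $B$, and no direct link, the limit is

$$
\min_{0<\lambda\le1}\big\{\lambda B+(1-\lambda)\,\mathsf C(S/\lambda)\big\}. \tag{3}
$$

The upper bound $F$ also holds without feedback, for every $K$. Whether $F$ is approached without feedback is not settled here.

The protocol is named *opportunistic parity forwarding*. It resembles opportunistic relay selection [17], which chooses a relay according to its fading gain. Here there is no fading, and the selection acts on the additive noise. The protocol also uses decoding with an erasure option [18], dirty-paper coding [19], and the allocation of thin power layers by marginal utility [20].

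The converse applies reverse hypercontractivity, which was introduced for coding converses in [24] and used for the relay channel by Liu and Özgür [11]. It also uses auxiliary receivers, as in [13], and a form of the multi-receiver wiretap converse of Ekrem and Ulukus [21]. The principal new step is a code that meets the resulting bound.

Section II introduces opportunistic decoding for a single relay. Section III describes the multirelay protocol, and Section IV proves the converse. Section V evaluates the capacity in several examples, and Section VI concludes the paper.

## II. Single-Relay DF: An Opportunistic Decoding Approach

Let $J=K=1$, $\rho=0$, and $N_0=N_1=N$, and put $S=P/N$. This is the symmetric Gaussian primitive relay channel. Write $\mathcal C(B)$ for its capacity at link rate $B$.

The cut-set bound gives $\mathcal C(B)\le\mathsf C(S)+B$. Classical DF gains nothing, because the relay is no better than the destination. CF with Gaussian codebooks and quantizers gains $\frac{S}{1+2S}B+o(B)$, which is less than half of the link rate for small $B$.

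### A. Encoding and Decoding

The source uses an inner code of length $\ell$ and a long outer code. For each inner block, a codebook $\mathcal Q$ of $e^r$ independent $\mathcal N(0,PI_\ell)$ codewords $\mathbf x(m)$ is drawn. The source sends $\mathbf x(M)$, with $M$ uniform.

Let $\imath(\mathbf x;\mathbf y)$ be the log-ratio of the densities $\mathcal N(\mathbf x,NI_\ell)$ and $\mathcal N(0,(P+N)I_\ell)$ at $\mathbf y$. The relay sets $W=m$ if $m$ is the only message with $\imath(\mathbf x(m);\mathbf Y_1)>r+\log\ell$. Otherwise $W$ is an erasure.

The relay forwards a bin index for the sequence of its decisions over all inner blocks. The destination recovers this sequence by Slepian–Wolf decoding, and then decodes the outer code. Hence $\mathcal C(B)\ge R$ for

$$
\ell R=I(M;\mathbf Y_0,W|\mathcal Q),\qquad \ell B=H(W|\mathbf Y_0,\mathcal Q). \tag{4}
$$

### B. The Value of a Low-Rate Link

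**Theorem 1 (Slope at Zero Link Rate).** For the symmetric Gaussian primitive relay channel with any $S>0$,

$$
\mathcal C(B)=\mathsf C(S)+B-o(B)\qquad\text{as }B\downarrow0 .
$$

*Proof.* Let $\imath_k=\imath(\mathbf x(M);\mathbf Y_k)$ for $k=0,1$. The pair $(\imath_0,\imath_1)$ is a sum of $\ell$ i.i.d. vectors. Each coordinate of a summand has mean $\mathsf C(S)$ and variance $\sigma^2=S/(1+S)$. Their correlation coefficient is $S/(2+2S)<1/2$. Fix $a>0$ and take $r=\ell\,\mathsf C(S)+a\sigma\sqrt\ell+o(1)$.

An incorrect codeword satisfies $\mathbb Ee^{\imath}=1$. So the probability that any incorrect codeword passes the relay's test is at most $1/\ell$, and

$$
H(W|M,\mathcal Q)\le\log3+r/\ell=O(1). \tag{5}
$$

Put $\Xi=e^{-r}\sum_{m\ne M}e^{\imath(\mathbf x(m);\mathbf Y_0)}$, so that $\mathbb E\,\Xi\le1$. Then

$$
\Lambda:=-\log p(M|\mathbf Y_0,\mathcal Q)=\log(1+e^{r-\imath_0}\Xi)\le(r-\imath_0)^++\log(1+\Xi).
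$$

Taking expectations gives

$$
I(M;\mathbf Y_0|\mathcal Q)\ge\ell\,\mathsf C(S)-\mathbb E(\imath_0-r)^+-\log2. \tag{6}
$$

Next, bound $H(M|\mathbf Y_0,W,\mathcal Q)$ by the cross-entropy with the equal mixture of $p(\cdot|\mathbf Y_0,\mathcal Q)$ and a point mass at $W$. The result is at most $\log2+\mathbb E[\Lambda\mathbf 1\{W\ne M\}]$. Therefore

$$
\ell R\ge\ell\,\mathsf C(S)-\mathbb E(\imath_0-r)^++\mathbb E\big[(r-\imath_0)^+\mathbf 1\{W=M\}\big]-2\log2. \tag{7}
$$

Let $G_0,G_1$ be jointly normal with unit variances, zero means, and the above correlation. Set

$$
A=\mathbb E[(a-G_0)^+\mathbf 1\{G_1>a\}],\qquad A'=\mathbb E(G_0-a)^+ .
$$

The events $\{W=M\}$ and $\{\imath_1>r+\log\ell\}$ differ with probability at most $1/\ell$. The central limit theorem applies to the expectations in (6) and (7), since the normalized second moments are bounded. Also,

$$
\ell B=\ell R-I(M;\mathbf Y_0|\mathcal Q)+H(W|M,\mathcal Q).
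$$

Thus (5)–(7) give

$$
R-\mathsf C(S)\ge\frac{\sigma(A-A'-o(1))}{\sqrt\ell},\qquad B-\big(R-\mathsf C(S)\big)\le\frac{\sigma(A'+o(1))}{\sqrt\ell}.
$$

By time sharing, $\mathcal C(B)$ is concave. Its slope at zero is therefore at least $1-A'/A$ whenever $A>A'$.

Let $\phi$ be the standard normal density. Then $A'=\phi(a)-a\Pr(G_1>a)$ and $A\ge a\Pr(G_1>a)-\phi(a)/2$. Since $a\Pr(G_1>a)/\phi(a)\to1$ as $a\to\infty$, the ratio $A'/A$ tends to zero. The cut-set bound shows that the slope is at most one. ∎

Only the pattern of decoding successes carries noise onto the link, apart from rare errors. It costs $O(1)$ nats per inner block, while the parities are worth order $\sqrt\ell$ nats. With many relays, much rarer successes become usable.

## III. Multirelay Opportunistic Parity Forwarding

The following illustration explains the gain. Suppose that the source sends a pulse of energy $E$ in one of $e^r$ positions, and that $e^b$ relays observe it in unit noise. To leading order, the largest sample at the correct position is $\sqrt E+\sqrt{2b}$. The largest sample at an incorrect position is $\sqrt{2(r+b)}$. A threshold between these values lets a few relays identify the pulse, even when $r$ exceeds the single-receiver limit $E/2$. One report costs $r+b$ nats, because it also reveals which relay succeeded.

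Two more ingredients are needed. Dirty-paper coding divides a channel of arbitrary signal-to-noise ratio into many weak layers of this kind. Polling prevents several relays from paying for the same report.

### A. Mathematical Formulation

In a code of length $n$, the source maps a uniform message to $\mathbf X$ with $\|\mathbf X\|^2\le nP$. The relays and the hub then communicate for finitely many rounds. In each round:

- each relay sends an index determined by its received sequence and the earlier feedback;
- the hub broadcasts an index determined by the relay indices received so far.

The logarithms of the index set sizes sum to at most $nB_j/K$ for a relay of class $j$, and to at most $n\rho$ for the hub. The destination decodes from $\mathbf Y_0$ and all relay indices. The capacity is the supremum of the rates at which the average error probability can vanish.

This model includes codes that operate causally, symbol by symbol. Conversely, the protocol below has a number of rounds independent of $n$, so it can be run causally by pipelining over blocks. When $\rho=\infty$, every relay may overhear every other relay.

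Fix $\lambda\in(0,1]^J$ and a large integer $L$. Put

$$
\Delta=\frac P{L+1},\qquad \eta=\Delta^2<1,\qquad T_l=(l-1)\Delta,\qquad s_l=P-T_l\quad(1\le l\le L).
$$

There are $L$ layers, each of power $\Delta$. Layer $l$ is assigned to a class $j(l)$ that maximizes

$$
(1-\lambda_j)\Big[\frac1{\lambda_jN_j+s_l}-\frac1{N_0+s_l}\Big]. \tag{8}
$$

When a layer is fixed, write $N$ and $\bar\lambda$ for $N_{j(l)}$ and $\lambda_{j(l)}$. Its parameters are

$$
\beta_l=\frac1{\bar\lambda N+s_l},\qquad c_l=\sqrt\Delta\,(1+\beta_lT_l),\qquad t_l=\sqrt\Delta\,\beta_l(1-\bar\lambda)N,
$$

$$
r_l=\frac{\Delta\beta_l^2T_l}2,\qquad b_l=\frac{t_l^2}{2N},\qquad d_l=\frac{\Delta}{2(N_0+s_l)},
$$

$$
\theta_l=\frac{(c_l+t_l)^2}{2\big(P+N+(c_l+t_l)^2\big)},\qquad \pi_l=\theta_l-r_l-b_l-d_l-2\eta. \tag{9}
$$

Here $r_l$ is the precoding rate, and $\theta_l$ sets the decoding threshold. A successful relay sees a noise shift of size $t_l$, whose probability has exponent $b_l$. The destination resolves rate $d_l$ by itself, and $\pi_l$ is the parity rate.

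If the maximum in (8) is not positive, or if $\pi_l\le0$, the layer is called *direct*. A direct layer uses no relay, and its $\pi_l$ is reset to zero. Every other layer uses the first

$$
K_l=\big\lceil e^{\ell(b_l+\eta)}\big\rceil
$$

relays of its class, where $\ell=\lfloor\log K/(1+\max_lb_l)\rfloor$ is the inner block length. Thus $K_l\le K$. In Sections III-B to III-E, limits are taken as $K\to\infty$ with $L$ fixed.

### B. Encoding

The inner message of layer $l$ is $M_l=(M_l',M_l'')$. Its two parts are uniform on sets of sizes $\lfloor e^{\ell d_l}\rfloor$ and $\lfloor e^{\ell\pi_l}\rfloor$, and all parts are independent. The part $M_l''$ is the bin index, or parity, of $M_l$.

For every value $m$ of $M_l$, draw a subcodebook of $\lfloor e^{\ell r_l}\rfloor$ vectors from $\mathcal N(0,I_\ell)$, and a standard normal number $g_l(m)$. All of these are independent.

The layers are encoded in order. Suppose that $\mathbf x_1,\dots,\mathbf x_{l-1}$ have been chosen. Let $\mathbf e_l$ be the unit vector in the direction of their sum, with $\mathbf e_1$ an arbitrary fixed unit vector. Let $\mathbf u_l(m)$ be the vector of subcodebook $m$ with the largest component along $\mathbf e_l$, and call this component $\xi_l(m)$. Define

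$$
\mathbf x_l(m)=\sqrt\Delta\,\big[\mathbf u_l(m)+(g_l(m)-\xi_l(m))\,\mathbf e_l\big].
$$

Put $\mathbf x_l=\mathbf x_l(M_l)$ and $\mathbf u_l=\mathbf u_l(M_l)$. The source sends $\mathbf x=\sum_l\mathbf x_l$.

The selection of $\mathbf u_l(m)$ does not involve components orthogonal to $\mathbf e_l$. Hence, given the messages and all earlier codebooks, the vectors $\mathbf x_l(m)$ are i.i.d. $\mathcal N(0,\Delta I_\ell)$. In particular, $\mathbf x\sim\mathcal N(0,(P-\Delta)I_\ell)$.

The variable $\xi_l(M_l)$ is a maximum of $\lfloor e^{\ell r_l}\rfloor$ standard normals, so $\xi_l(M_l)/\sqrt\ell\to\sqrt{2r_l}$ in probability. The earlier layers therefore contribute $\sqrt{2r_lT_l}=\sqrt\Delta\,\beta_lT_l$ to the limit of $\langle\mathbf u_l,\mathbf x\rangle/\ell$. Layer $l$ contributes $\sqrt\Delta$, and the later layers contribute zero. Thus, in probability,

$$
\frac{\|\mathbf u_l\|^2}\ell\to1+2r_l,\qquad\frac{\|\mathbf x\|^2}\ell\to P-\Delta,\qquad\frac{\langle\mathbf u_l,\mathbf x\rangle}\ell\to c_l. \tag{10}
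$$

### C. Decoding at the Relays

A relay with received vector $\mathbf y$ *claims* message $m$ of layer $l$ if some $\mathbf u$ in subcodebook $m$ satisfies

$$
\langle\mathbf u,\mathbf y\rangle\ge\|\mathbf y\|\sqrt{2\ell\theta_l}. \tag{11}
$$

If several messages qualify, it takes the first. A relay needs no knowledge of the other layers. Its decoding set consists of the layers in which it makes a claim.

*1) No relay makes an incorrect claim.* A vector in an incorrect subcodebook is independent of $\mathbf y$. It therefore satisfies (11) with probability at most $e^{-\ell\theta_l}$. By (9), the probability of an incorrect claim at any of the $K_l$ relays is at most

$$
K_l\,e^{\ell(d_l+\pi_l+r_l-\theta_l)}\le2e^{-\ell\eta}\to0 .
$$

*2) Some relay makes a claim.* Condition on $(\mathbf u_l,\mathbf x)$ for which the quantities in (10) are within $o(1)$ of their limits. This holds with probability tending to one. Write a relay's noise as $\zeta\,\mathbf u_l/\|\mathbf u_l\|+\mathbf z^\perp$, with $\mathbf z^\perp$ orthogonal to $\mathbf u_l$.

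The event $t_l\sqrt\ell\le\zeta\le t_l\sqrt\ell+1$ has probability $e^{-\ell(b_l+o(1))}$. Independently of this event, with probability tending to one, $\|\mathbf z^\perp\|^2=\ell(N+o(1))$ and $\langle\mathbf x,\mathbf z^\perp\rangle=o(\ell)$. When both occur, (10) and $1+2r_l\ge1$ give

$$
\frac{\langle\mathbf u_l,\mathbf y\rangle}\ell\ge c_l+t_l-o(1),\qquad\frac{\|\mathbf y\|^2}\ell\le P-\Delta+N+2c_lt_l+t_l^2+o(1).
$$

By the definition of $\theta_l$, the vector $\mathbf u_l$ then satisfies (11) for large $\ell$. The relays have independent noises. So the conditional probability that none makes a claim is at most

$$
\exp\big(-K_le^{-\ell(b_l+o(1))}\big)\to0 .
$$

### D. Forwarding the Parities

Divide the $K_l$ relays into consecutive groups. The first group starts at relay 1, and a group starting at relay $k$ ends at $\min\{\lfloor(1+\eta)k\rfloor,K_l\}$. There are at most $1+\log K/\log(1+\eta)$ groups.

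The hub polls the groups in order. A polled relay with a claim reports the parity of the claimed message. Every other relay is silent. The hub stops after the first group that contains a report.

*1) Number of reports.* Given the codebooks and messages, the relays have claims independently, with a common probability $p$. If $p=0$, there is no report. Otherwise, extend the claim indicators to an infinite i.i.d. sequence. The position $\kappa$ of the first claim has mean $1/p$. At most $\eta\kappa$ relays follow it in its group, and their claims are independent of $\kappa$. So the expected number of reports is at most $1+p\eta\,\mathbb E\kappa=1+\eta$, whatever the value of $p$.

*2) Link rates.* Let $\Omega_k$ be the output of relay $k$ for this layer, which is either silence or a parity. Let $p_k$ be the probability that it is not silence, so that $\sum_kp_k\le1+\eta$. The binary entropy of $p_k$ is at most $p_k\log(e/p_k)$. By concavity,

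$$
\sum_{k=1}^{K_l}H(\Omega_k)\le(1+\eta)\big(\log(eK_l)+\ell\pi_l\big). \tag{12}
$$

*3) Feedback rate.* All feedback for the layer is determined by the group at which polling stops. Its entropy is $O(\log\log K)$.

### E. Decoding at the Destination

With probability tending to one, the destination receives the correct parity $M_l''$ of every layer that is not direct. It decodes the layers in order. Having found $M_1,\dots,M_{l-1}$, it subtracts $\mathbf x_1+\dots+\mathbf x_{l-1}$ and computes the candidates $\mathbf x_l(m',M_l'')$.

These candidates form a Gaussian random code of power $\Delta$ and rate at most $d_l$. The later layers and the channel noise form independent white Gaussian noise of variance at most $N_0+s_l-\Delta$. For finite $N_0$,

$$
d_l<\mathsf C\Big(\frac{\Delta}{N_0+s_l-\Delta}\Big),
$$

so the decoding error probability tends to zero. For $N_0=\infty$, there is only one candidate.

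### F. Achievable Rate

**Theorem 2 (Achievable Rate of Opportunistic Parity Forwarding).** If $\rho_K\ge(\log K)^{-1/2}$ for all large $K$, then

$$
\liminf_{K\to\infty}\mathcal C_K(\rho_K)\ge F .
$$

*Proof.* First fix $\lambda$, $L$ and a large $K$. Run the protocol in parallel on $n/\ell$ inner blocks with independent codebooks. This induces a memoryless channel from $(M_1,\dots,M_L)$ to its estimate. Use an outer random code with i.i.d. uniform symbols. By Fano's inequality and the channel coding theorem, it supports rate $R-o(1)$ as $K\to\infty$, where

$$
R=\sum_l(d_l+\pi_l).
$$

In this ensemble, the reports and the feedback are i.i.d. across inner blocks. Each relay compresses its sequence of reports to its entropy. The hub compresses each round of feedback conditionally on the earlier rounds. For fixed $K$, the probability of a compression failure vanishes as $n\to\infty$.

The probability of a power violation also vanishes, because the source symbols are i.i.d. with variance $P-\Delta$. On a violation, the source sends zero. Hence a good deterministic code exists.

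The feedback rate is $O(\log\log K/\log K)$, which is below $\rho_K$ for large $K$. By (12), class $j$ uses total rate at most $D_j+o(1)$, where

$$
D_j=(1+\eta)\sum_l(b_l+\pi_l+\eta)
$$

and the sum is over the layers relayed by class $j$. Time sharing over the $K$ cyclic relabelings of the relays divides this rate equally within each class.

We next evaluate $R-\sum_j\lambda_jD_j$. The constants in the $O(\cdot)$ terms below do not depend on $l$ or $L$. Since $c_l+t_l=\sqrt\Delta\,\beta_l(P+N)$,

$$
\theta_l-r_l=\tfrac12\Delta\beta_l^2(N+s_l)+O(\Delta^2),\qquad b_l=\tfrac12\Delta\beta_l^2(1-\bar\lambda)^2N .
$$

With $\pi_l$ as in (9), it follows that

$$
\begin{aligned}
(1-\bar\lambda)\pi_l-\bar\lambda b_l
&=(1-\bar\lambda)(\theta_l-r_l-d_l)-b_l+O(\Delta^2)\\
&=\frac\Delta2(1-\bar\lambda)\Big[\frac1{\bar\lambda N+s_l}-\frac1{N_0+s_l}\Big]+O(\Delta^2).
\end{aligned}\tag{13}
$$

Up to $O(\Delta^2)$, a relayed layer contributes $d_l$ plus (13) to $R-\sum_j\lambda_jD_j$. A direct layer contributes $d_l$. For a direct layer, the positive part of the main term in (13) is $O(\Delta^2)$: either (8) is nonpositive, or the left side of (13) is. Summing over the layers gives a Riemann sum for (1), so

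$$
R-\sum_j\lambda_jD_j\to\Gamma(\lambda)\qquad\text{as }L\to\infty. \tag{14}
$$

Finally, let $f(\mathbf B)=\liminf_K\mathcal C_K(\rho_K)$, viewed as a function of $\mathbf B=(B_1,\dots,B_J)$. It is finite and nondecreasing. It is concave, because each $\mathcal C_K$ is concave by time sharing. Let $\omega\ge0$ be a supergradient of $f$ at $\mathbf B$.

For $0<\epsilon<1$, use the protocol with $\lambda_j=\min\{1,\max\{\epsilon,\omega_j\}\}$. A class with $\lambda_j=1$ is never used. Hence $\omega_jD_j\le\lambda_jD_j$ for every $j$, and

$$
f(\mathbf B)\ge R+\sum_j\omega_j(B_j-D_j)\ge R-\sum_j\lambda_jD_j+\sum_j(\lambda_j-\epsilon)B_j .
$$

By (14), $f(\mathbf B)\ge F-\epsilon\sum_jB_j$. Letting $\epsilon\to0$ completes the proof. ∎

## IV. Optimality of Opportunistic Parity Forwarding

The converse compares the relays with fictitious receivers

$$
\mathbf V_\nu=\mathbf X+\sqrt\nu\,\mathbf G',
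$$

where $\mathbf G'\sim\mathcal N(0,I_n)$ is independent of all variables of the code. We take $\mathbf V_\infty$ to be constant.

### A. Predicting the Relay Messages

We use Borell's reverse hypercontractive inequality [22] in the following form. Let $\mathbf G,\mathbf G'$ be independent standard normal vectors in $\mathbb R^n$. If $g\ge0$ is bounded and measurable and $0<\lambda<1$, then

$$
\mathbb E\log\mathbb E\big[g(\sqrt\lambda\,\mathbf G'+\sqrt{1-\lambda}\,\mathbf G)\,\big|\,\mathbf G'\big]\ge\frac1{1-\lambda}\log\mathbb E\big[g(\mathbf G)^{1-\lambda}\big].
$$

For the indicator function of a set $A$, this reads

$$
(1-\lambda)\,\mathbb E\log\Pr\big(\sqrt\lambda\,\mathbf G'+\sqrt{1-\lambda}\,\mathbf G\in A\,\big|\,\mathbf G'\big)\ge\log\Pr(\mathbf G\in A). \tag{15}
$$

Let $W_j$ collect the indices sent by class $j$, and let $W=(W_1,\dots,W_J)$. Let $\Phi$ be the entire feedback sequence, which is a function of $W$.

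**Lemma 1.** For every code and every $\lambda\in(0,1]^J$,

$$
\sum_j(1-\lambda_j)\,H(W_j|\mathbf V_{\lambda_jN_j},\Phi)\le H(W|\mathbf X). \tag{16}
$$

If $J=1$, then also

$$
(1-\lambda_1)\,H(W|\mathbf V_{\lambda_1N_1})\le H(W|\mathbf X). \tag{17}
$$

*Proof.* Fix a value $w$ of $W$, and hence the feedback. Let $A_k(w)$ be the set of received sequences for which relay $k$, given this feedback, sends the indices specified by $w$. By induction over the rounds, $W=w$ if and only if $\mathbf Y_k\in A_k(w)$ for every relay $k$. The noises are independent, so

$$
p(w|\mathbf x)=\prod_k\Pr\big(\mathbf Y_k\in A_k(w)\,\big|\,\mathbf X=\mathbf x\big). \tag{18}
$$

For a relay $k$ in a class $j$ with $\lambda_j<1$, define

$$
q_k(w|\mathbf v)=\Pr\Big(\mathbf v+\sqrt{(1-\lambda_j)N_j}\,\mathbf G\in A_k(w)\Big).
$$

Condition on $(\mathbf X,W)=(\mathbf x,w)$ and apply (15) to $A=(A_k(w)-\mathbf x)/\sqrt{N_j}$. Average over $(\mathbf X,W)$ and sum over these relays. By (18),

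$$
\sum_{j:\lambda_j<1}(1-\lambda_j)\;\mathbb E\Big[-\log\prod_{k\text{ in class }j}q_k(W|\mathbf V_{\lambda_jN_j})\Big]\le H(W|\mathbf X). \tag{19}
$$

The product for class $j$ depends on $w$ only through $w_j$ and the feedback. For fixed feedback, it is the probability of $w_j$ when the relays of that class are given independent noisy copies of $\mathbf v$. A cross-entropy is at least the corresponding entropy, so (19) implies (16).

If $J=1$, the product is also the probability of the whole transcript $w$ when the interactive protocol is run on such copies. Then (19) implies (17). ∎

### B. Information Available to the Fictitious Receivers

**Lemma 2.** Let $\mathbb E\|\mathbf X\|^2\le nP$. Let $U_0,W_1,\dots,W_J$ take finitely many values, with $(\mathbf X,U_0,W_1,\dots,W_J)$ independent of $\mathbf G'$. Put $U_j=(U_{j-1},W_j)$. If $\mu_1\ge\dots\ge\mu_J\ge0$ and all $\nu_j>0$, then

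$$
\begin{aligned}
&\sum_j\mu_j\big[I(W_j;\mathbf V_{\nu_j}|U_{j-1})-I(W_j;\mathbf V_{N_0}|U_{j-1})\big]\\
&\qquad\le\frac n2\int_0^P\max_j\,\mu_j\Big[\frac1{\nu_j+s}-\frac1{N_0+s}\Big]^+ds .
\end{aligned}
$$

*Proof.* Let $\mathcal J_j(\nu)=\mathbb E\|\nabla\log p(\mathbf V_\nu|U_j)\|^2$ be the conditional Fisher information, and define $a_j(\nu)$ by

$$
\mathcal J_j(\nu)=\frac n{\nu+a_j(\nu)} .
$$

We use three standard facts [23].

- The Cramér–Rao inequality and the bound $\mathcal J_j(\nu)\le n/\nu$ give $0\le a_j(\nu)\le P$.
- Conditioning does not decrease Fisher information, so $a_j(\nu)\le a_{j-1}(\nu)$.
- The Fisher information inequality gives $\mathcal J_j(\nu+\delta)\le\alpha^2\mathcal J_j(\nu)+(1-\alpha)^2n/\delta$ for all $\alpha\in[0,1]$ and $\delta>0$. Optimizing $\alpha$ shows that $a_j(\nu)$ is nondecreasing in $\nu$.

A term with $\nu_j\ge N_0$ is nonpositive by data processing. For $\nu_j<N_0$, de Bruijn's identity expresses the $j$th bracket as

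$$
\frac12\int_{\nu_j}^{N_0}\big(\mathcal J_j(\nu)-\mathcal J_{j-1}(\nu)\big)d\nu=\frac n2\int_0^P\int_{E_j(s)}\frac{d\nu}{(\nu+s)^2}\,ds,
$$

where

$$
E_j(s)=\{\nu:\ \nu_j\le\nu<N_0,\ \ a_j(\nu)\le s<a_{j-1}(\nu)\}.
$$

This also holds for $N_0=\infty$, since $I(\mathbf X;\mathbf V_\nu)\to0$ as $\nu\to\infty$.

Fix $s$. If $i<j$, $\nu\in E_i(s)$ and $\nu'\in E_j(s)$, then

$$
a_i(\nu)\le s<a_{j-1}(\nu')\le a_i(\nu'),
$$

so $\nu<\nu'$. Let $i$ be the smallest index for which $E_i(s)$ is nonempty, if there is one. The sets $E_j(s)$ are then disjoint subsets of $[\nu_i,N_0)$, and every nonempty one has $\mu_j\le\mu_i$. Hence

$$
\sum_j\mu_j\int_{E_j(s)}\frac{d\nu}{(\nu+s)^2}\le\mu_i\Big[\frac1{\nu_i+s}-\frac1{N_0+s}\Big].
$$

Integrating over $s$ proves the lemma. ∎

### C. Capacity

**Theorem 3 (Upper Bound).** For every $K$ and every $\rho\ge0$, $\mathcal C_K(\rho)\le F+\rho$. If $J=1$, then $\mathcal C_K(\rho)\le F$ for every $\rho\in[0,\infty]$.

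*Proof.* Fix $\lambda$, and put $\mu_j=1-\lambda_j$ and $\nu_j=\lambda_jN_j$. Label the classes so that $\mu_1\ge\dots\ge\mu_J$. Let $U_0=\Phi$ and $U_j=(U_{j-1},W_j)$.

The feedback does not depend on $\mathbf Y_0$. Hence $W-\mathbf X-\mathbf Y_0$ is a Markov chain, and $(\mathbf X,W,\mathbf Y_0)$ has the same law as $(\mathbf X,W,\mathbf V_{N_0})$. For reliable codes of rate $R$, Fano's inequality gives

$$
\begin{aligned}
nR-o(n)&\le I(\mathbf X;\mathbf Y_0)+H(W|\mathbf Y_0)-H(W|\mathbf X)\\
&\overset{(a)}\le n\,\mathsf C(P/N_0)+n\rho+\sum_j\big[H(W_j|\mathbf V_{N_0},U_{j-1})-\mu_jH(W_j|\mathbf V_{\nu_j},U_{j-1})\big]\\
&\overset{(b)}\le n\,\mathsf C(P/N_0)+n\rho+n\sum_j\lambda_jB_j\\
&\qquad+\sum_j\mu_j\big[I(W_j;\mathbf V_{\nu_j}|U_{j-1})-I(W_j;\mathbf V_{N_0}|U_{j-1})\big]\\
&\overset{(c)}\le n\Big(\rho+\sum_j\lambda_jB_j+\Gamma(\lambda)\Big).
\end{aligned}
$$

Step (a) uses the chain rule, $H(\Phi)\le n\rho$, inequality (16), and the fact that conditioning reduces entropy. Step (b) uses $\lambda_j+\mu_j=1$ and $H(W_j)\le nB_j$. Step (c) is Lemma 2. Taking the infimum over $\lambda$ gives the first claim.

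For $J=1$, take $U_0$ constant and use (17) in place of (16). The term $n\rho$ then does not arise. ∎

Theorems 2 and 3 together give the main result.

**Theorem 4 (Capacity with Many Relays).** Fix $P$, $N_0$, and the pairs $(N_j,B_j)$, $1\le j\le J$, in the network of Section III-A. Let $F$ be given by (2).

1. If $J=1$, then for every $\rho\in(0,\infty]$,
$$
\lim_{K\to\infty}\mathcal C_K(\rho)=\sup_K\mathcal C_K(\rho)=F.
$$
2. For any $J$, if $\rho_K\to0$ and $\rho_K\ge(\log K)^{-1/2}$ for all large $K$, then
$$
\lim_{K\to\infty}\mathcal C_K(\rho_K)=F.
$$

## V. Examples

In this section $J=1$. Write $S=P/N_1$, $S_0=P/N_0$ and $B=B_1$. Evaluating the integral in (1) gives

$$
F=\mathsf C(S_0)+\min_{0<\lambda\le1}\Big\{\lambda B+(1-\lambda)\big[\mathsf C(S/\lambda)-\mathsf C(S_0)\big]^+\Big\}. \tag{20}
$$

The function being minimized is convex in $\lambda$.

### A. Fixed Decoding Sets and the Cut-Set Bound

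Suppose that the relay indices are functions of the message with probability tending to one, as they are when the decoding sets are fixed. Then $H(W|\mathbf X)=o(n)$. By (17), $H(W|\mathbf V_{\lambda N_1})=o(n)$ for every $\lambda<1$. Therefore

$$
nR-o(n)\le I(\mathbf X;\mathbf Y_0)+I(W;\mathbf V_{\lambda N_1})-I(W;\mathbf V_{N_0}).
$$

Apply Lemma 2 with $\mu_1=1$, and let $\lambda\uparrow1$. This gives $R\le\max\{\mathsf C(S),\mathsf C(S_0)\}$. No choice of message tree or codebooks avoids this limit, whatever the number of relays.

The cut-set bound tends to $\mathsf C(S_0)+B$ as $K\to\infty$. Classical DF attains it if $B\le\mathsf C(S)-\mathsf C(S_0)$. In every other case,

$$
\max\{\mathsf C(S),\mathsf C(S_0)\}<F<\mathsf C(S_0)+B .
$$

Indeed, $B$ then exceeds $[\mathsf C(S)-\mathsf C(S_0)]^+$. So the function in (20) exceeds the latter quantity for every $\lambda$, and it has a positive left derivative at $\lambda=1$.

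### B. No Direct Link

For $S_0=0$, (20) reduces to (3). When $B\ge\mathsf C(S)$, differentiating and putting $\gamma=1/\lambda\ge1$ gives the parametric form

$$
B=\mathsf C(\gamma S)+\frac{\gamma(\gamma-1)S}{2(1+\gamma S)},\qquad F=\mathsf C(\gamma S)+\frac{(\gamma-1)S}{2(1+\gamma S)} .
$$

For comparison, the CF rate of [6] with Gaussian codebooks and quantizers tends, as $K\to\infty$, to the solution of $R=\mathsf C(2S(B-R))$. The table gives the limiting rates for $S=1$.

| $\gamma$ | $B$ (cut-set bound) | Classical DF | Gaussian CF | $F$ |
|---|---|---|---|---|
| 2 | 0.88 | 0.35 | 0.36 | 0.72 |
| 3 | 1.44 | 0.35 | 0.52 | 0.94 |
| 7 | 3.66 | 0.35 | 0.93 | 1.41 |

As $B\to\infty$, the advantage over this CF rate tends to half a nat. As $S\to0$ with $B/\mathsf C(S)\ge1$ fixed,

$$
F\sim2\sqrt{B\,\mathsf C(S)}-\mathsf C(S),
$$

in agreement with the pulse illustration of Section III.

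### C. Relays Weaker Than the Destination

If $S<S_0$, fixed decoding sets give no gain over the direct link. The minimum in (20) is at $\lambda=S/S_0$ when $B$ is small enough, and

$$
F=\mathsf C(S_0)+\frac S{S_0}\,B\qquad\text{for }\ B\le\Big(\frac{S_0}S-1\Big)\frac{S_0}{2(1+S_0)} .
$$

Throughout this range, each nat of link rate adds exactly $S/S_0$ nats to the limiting capacity. The gain comes entirely from decoding at relays whose channels are worse than that of the destination.

## VI. Conclusions

This paper extends parity forwarding by letting the noise at each relay select its decoding set. Combined with dirty-paper coding and polling, the protocol attains the many-relay capacity of single-antenna Gaussian parallel-relay networks under the feedback conditions of Theorem 4. In these networks, decoding and forwarding parities is asymptotically optimal even at rates that no single relay can decode. With one relay and no feedback, opportunistic decoding also determines the slope of the capacity of the symmetric primitive relay channel at zero link rate.

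The protocol uses a number of relays exponential in the inner block length, so its approach to the limit is slow. The capacity for a fixed number of relays remains open. The feedback serves only to suppress duplicate reports, and it is not shown here whether the limit is smaller without it.

## References

[1] P. Razaghi and W. Yu, "Parity forwarding for multiple-relay networks," arXiv:0711.2712, 2007.

[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, 1979.

[3] L.-L. Xie and P. R. Kumar, "An achievable rate for the multiple-level relay channel," *IEEE Trans. Inf. Theory*, 2005.

[4] S. H. Lim, K. T. Kim, and Y.-H. Kim, "Distributed decode–forward for relay networks," *IEEE Trans. Inf. Theory*, 2017.

[5] B. Schein and R. Gallager, "The Gaussian parallel relay network," in *Proc. IEEE ISIT*, 2000.

[6] A. Sanderovich, S. Shamai, Y. Steinberg, and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, 2008.

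[7] W. Kang and S. Ulukus, "Capacity of a class of diamond channels," *IEEE Trans. Inf. Theory*, 2011.

[8] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, 2011.

[9] B. Chern and A. Özgür, "Achieving the capacity of the $N$-relay Gaussian diamond network within $\log N$ bits," *IEEE Trans. Inf. Theory*, 2014.

[10] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," *IEEE Trans. Inf. Theory*, 2018.

[11] J. Liu and A. Özgür, "Capacity upper bounds for the relay channel via reverse hypercontractivity," *IEEE Trans. Inf. Theory*, 2020.

[12] X. Wu, A. Özgür, M. Peleg, and S. Shamai, "New upper bounds on the capacity of primitive diamond relay channels," in *Proc. IEEE ITW*, 2019.

[13] A. El Gamal, A. Gohari, and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," *IEEE Trans. Inf. Theory*, 2022.

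[14] D. Gündüz, Y. Liu, and Y. Liu, "An improved upper bound on the capacity of the primitive diamond relay channel," arXiv:2610.12034.

[15] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[16] M. Gastpar and M. Vetterli, "On the capacity of large Gaussian relay networks," *IEEE Trans. Inf. Theory*, 2005.

[17] A. Bletsas, A. Khisti, D. P. Reed, and A. Lippman, "A simple cooperative diversity method based on network path selection," *IEEE J. Sel. Areas Commun.*, 2006.

[18] G. D. Forney, Jr., "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, 1968.

[19] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[20] D. N. C. Tse, "Optimal power allocation over parallel Gaussian broadcast channels," in *Proc. IEEE ISIT*, 1997.

[21] E. Ekrem and S. Ulukus, "The secrecy capacity region of the Gaussian MIMO multi-receiver wiretap channel," *IEEE Trans. Inf. Theory*, 2011.

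[22] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[23] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, 1991.

[24] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, 2020.
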